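# Cluster Description with Forgetting - A Sharp Threshold for Pairwise Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each cluster of a given $k$-way clustering is to be explained by at most $\alpha$ tags. Finding disjoint explanations is intractable, so Davidson, Gourru and Ravi proposed two relaxations: letting any two explanations share $\beta$ tags, and forgetting some instances. For every fixed $\alpha$ and unrestricted $k$, we determine how much overlap is needed to make the extra forgetting negligible. When $\beta \ge \lfloor \alpha/2 \rfloor$, a deterministic polynomial time algorithm covers at least $1-\epsilon$ times as many instances as the best disjoint description, for any fixed $\epsilon>0$. For every smaller $\beta$ there is no such approximation scheme unless **P = NP**. In that range, without composition constraints, the unavoidable loss is $(\alpha-2\beta-1)/\alpha$ up to absolute constants. If the benchmark may itself have overlap $\gamma$, the threshold is $\lfloor(\alpha+\gamma)/2\rfloor$. The same method attains the optimal distance factor 2 for fair max-min diversification while filling all but an $\epsilon$ fraction of the total quota. We do not settle the case $\epsilon=0$.

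## 1 Introduction and Motivation

A clustering is often computed from features that people cannot interpret and then explained with tags that they can. For example, communities in a follower graph may be explained by the hashtags their members use. Davidson, Gourru and Ravi [8] formalized this as the *cluster description problem*. Each cluster receives a short set of tags, called its descriptor, which covers its members and differs from the other descriptors.

They showed that finding pairwise disjoint descriptors is **NP**-hard and then relaxed the problem in two ways. The *cover-or-forget* formulation leaves some instances uncovered. The $(\alpha,\beta)$-CONS-DESC problem allows descriptors of at most $\alpha$ tags, any two of which share at most $\beta$ tags. With $N$ tags, their algorithm for the latter takes $O(N^{k\alpha}k^2)$ time. They also showed that it is **NP**-complete for $\alpha=4$, $\beta=1$ when $k$ is part of the input.

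This leaves the purpose of the relaxations in question. Suppose there are many clusters and a good disjoint description exists. How much overlap must a user accept to obtain an almost equally good description efficiently?

The answer is half of a descriptor. To see where this value comes from, take $\beta=1$. A set of three tags can clash with `{a,b,c}` or with `{d,e,f}`, but never with both. A set of four tags can clash with both `{a,b,c,d}` and `{e,f,g,h}`. In the first case a wrong choice clashes with at most one descriptor of the unknown solution, and we show that local repairs are then enough. In the second case the problem contains three-dimensional matching.

Our contributions are listed below. In (1)–(3), $\alpha$ and $\epsilon>0$ are fixed and $k$ is part of the input.

(1) For $\beta\ge\lfloor(\alpha+\gamma)/2\rfloor$, we find in polynomial time a description with overlap $\beta$ that covers at least $1-\epsilon$ times as many instances as any description with overlap $\gamma$ (Theorem 5.2). The algorithm supports `Together` and `Apart` constraints, and the exponent of its running time depends on neither $k$ nor $\epsilon$.

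(2) For $\gamma\le\beta<\lfloor(\alpha+\gamma)/2\rfloor$, a constant loss is unavoidable unless **P = NP** (Theorem 3.1). For $\gamma=0$ and no `Together` constraints, we determine this loss up to absolute constants (Corollary 5.3). We also classify $(\alpha,\beta)$-CONS-DESC for all $\alpha$ and $\beta$ (Corollary 3.2).

(3) When each cluster has its own forgetting budget, the same threshold governs three approximate ways of meeting the budgets (Theorem 5.4). One of them also matches the minimum total description length.

(4) For fixed $\epsilon>0$ and any number of groups, we obtain the optimal distance factor 2 for fair max-min diversification, leaving at most an $\epsilon$ fraction of the total quota unfilled (Corollary 6.2).

Section 3 defines the problem and proves the lower bounds. Section 4 analyzes a local search, which Section 5 applies to descriptors. Section 6 treats general conflicts and concludes.

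## 2 Related Work

Sambaturu et al. [17] study disjoint descriptors with a coverage requirement for each cluster. Under conditions on the requirements and on how instances share tags, they meet $1/8$ of each requirement with twice the optimal number of tags. They also treat bounded overlap for two clusters. Their descriptors may be long, whereas ours have fixed length as in [8, Section 5]. Fernau, López-Ortiz and Romero [9] study packings with bounded pairwise intersections, parameterized by the number of sets.

Our algorithm adapts the set packing local search of Hurkens and Schrijver [12] and Arkin and Hassin [4]. Used directly, their guarantees lose a factor that grows with $\binom{\alpha}{\beta+1}$. Our analysis uses a one-sided property instead: a chosen descriptor clashes with at most one benchmark descriptor, although a benchmark descriptor may clash with many chosen ones. We also borrow Baker's shifting technique [6], the weight bands of Gupta and Peng [11], and multiplicative weights [5]. The use of color coding [2] inside local search follows Cygan [7] and Sviridenko and Ward [18]. Graf and Haxell [10] find conflict-free choices for *all* classes, under a domination condition that our benchmark need not satisfy.

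For fair max-min diversification, Addanki et al. [1] obtain distance factor 2 with quotas met in expectation, and factor 6 with large quotas met approximately. Mestre, Trinh and Wirth [14] refine this LP rounding to factor 2 with approximate quotas. They also show that the LP cannot give a factor below 4 with exact quotas. Local search for few groups is studied in [3, 13]. Our guarantee concerns the total quota and holds even when there are many groups of quota one.

## 3 The Problem and Its Complexity

The input consists of $n$ instances partitioned into clusters $C_1,\ldots,C_k$, a universe of $N$ tags, and a set of tags for each instance. There may also be composition constraints. A descriptor must contain both tags of a `Together` pair or neither, and at most one tag of an `Apart` pair.

A set of tags is **valid** if it has at most $\alpha$ elements and obeys these constraints. In particular, the empty set is valid. An **$(\alpha,\beta)$-description** is a tuple $(D_1,\ldots,D_k)$ such that:

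(a) each $D_j$ is valid, and

(b) $|D_i\cap D_j|\le\beta$ whenever $i\ne j$.

An instance of $C_j$ is **covered** if it has a tag in $D_j$, and is **forgotten** otherwise. Let $\mathrm{OPT}(\alpha,\gamma)$ be the largest number of instances covered by an $(\alpha,\gamma)$-description. For integers $0\le\gamma\le\beta<\alpha$, we seek an $(\alpha,\beta)$-description whose coverage is close to $\mathrm{OPT}(\alpha,\gamma)$. The case $\gamma=0$ compares against disjoint descriptors.

### 3.1 Complexity Below the Threshold

We use the following theorem of Petrank [16]. An instance of 3DM-3 consists of disjoint sets $X,Y,Z$ of size $k$ and a set of triples in $X\times Y\times Z$, with each element in at most three triples. There is an absolute constant $\delta>0$ such that it is **NP**-hard to distinguish instances having $k$ disjoint triples from those having at most $(1-\delta)k$.

**Theorem 3.1** *Fix integers with $0\le\gamma\le\beta<\lfloor(\alpha+\gamma)/2\rfloor$. Distinguishing the following two cases is **NP**-hard, even with at most three tags per instance and no composition constraints.*

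*(Yes) Some $(\alpha,\gamma)$-description covers every instance.*

*(No) Every $(\alpha,\beta)$-description leaves at least $\delta k$ clusters incompletely covered and forgets at least $\delta n/\alpha^3$ instances. If $\gamma=0$, it also forgets at least $\delta(\alpha-2\beta-1)n/(144\alpha)$ instances.*

**Proof:** We reduce from 3DM-3. We may assume that each element of $X$ lies in a triple, since otherwise the answer is clearly negative. Let $b=\lfloor(\alpha-\gamma)/2\rfloor$. Then $\gamma+b=\lfloor(\alpha+\gamma)/2\rfloor>\beta$, so $b\ge1$. The construction is as follows.

(a) Create a core of $\gamma$ tags, a block of $b$ tags for each $y\in Y$, and a block of $\lceil(\alpha-\gamma)/2\rceil$ tags for each $z\in Z$. These sets are pairwise disjoint.

(b) The **option** of a triple $(x,y,z)$ is the union of the core and the blocks of $y$ and $z$. It has exactly $\alpha$ tags.

(c) Create a cluster for each $x\in X$. Let $O_1,\ldots,O_d$, with $d\le3$, be the options of the triples containing $x$. For each $(t_1,\ldots,t_d)\in O_1\times\cdots\times O_d$, the cluster has $\alpha^{3-d}$ instances with tag set $\{t_1,\ldots,t_d\}$.

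Every cluster has $\alpha^3$ instances. The fraction of them forgotten by a descriptor $D$ is
$$\prod_{i=1}^d \frac{|O_i\setminus D|}{\alpha}. \tag{1}$$

If there are $k$ disjoint triples, their options cover everything and intersect only in the core. This gives the Yes case.

Now suppose there are at most $(1-\delta)k$ disjoint triples, and consider any $(\alpha,\beta)$-description. By (1), the descriptor of a fully covered cluster contains one of its options. Two such options cannot share a block, because $\gamma+b>\beta$. The fully covered clusters therefore give disjoint triples. So at least $\delta k$ clusters each have a forgotten instance, and $\delta k=\delta n/\alpha^3$.

For the last assertion, let $\gamma=0$. For each cluster with descriptor $D$, choose a nearest option, that is, one minimizing $m=|O_i\setminus D|$.

**Claim 1:** At least an $m/(36\alpha)$ fraction of this cluster is forgotten.

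**Proof of Claim 1:** Say $O_1$ is nearest. Since $|D|\le\alpha$, we have $|D\setminus O_1|\le m$. Any other option $O_i$ contains a block outside $O_1$. As $b=\lfloor\alpha/2\rfloor\ge\alpha/3$,
$$|O_i\setminus D|\ge\max(m,\,b-m)\ge b/2\ge\alpha/6.$$
The claim follows from (1).

Suppose two clusters both have $m<(b-\beta)/2$. If their nearest options shared a block, their descriptors would share more than $\beta$ tags. Such clusters therefore give disjoint triples. Hence at least $\delta k$ clusters have $m\ge(b-\beta)/2\ge(\alpha-2\beta-1)/4$, and Claim 1 completes the proof. ∎

The $(\alpha,\beta)$-CONS-DESC problem asks whether some $(\alpha,\beta)$-description covers every instance.

**Corollary 3.2** *For fixed $\alpha,\beta$ and unrestricted $k$, $(\alpha,\beta)$-CONS-DESC is **NP**-complete if $\beta\le\alpha-2$ and is in **P** otherwise.*

**Proof:** The problem is in **NP**, and hardness follows from Theorem 3.1 with $\gamma=\beta$. If $\beta\ge\alpha$, the clusters can be solved separately. If $\beta=\alpha-1$, any cluster having a valid covering descriptor with fewer than $\alpha$ tags can take it. The remaining clusters need distinct valid covering descriptors of size $\alpha$, which is a bipartite matching problem. ∎

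## 4 A Local Search Formulation

**Selections.** Consider a graph whose vertices are partitioned into $k$ classes, with no edge inside a class. Each vertex $v$ has a rational weight $w(v)\ge0$, and we discard vertices of weight zero. A **selection** is an independent set with at most one vertex in each class. A selection $P$ is **separated** if every vertex of the graph has at most one neighbor in $P$.

For cluster description, class $j$ consists of the **candidates** $(j,D)$ with $D$ valid. Two candidates of different classes are adjacent if they share more than $\beta$ tags. A selection becomes an $(\alpha,\beta)$-description when the remaining clusters receive empty descriptors.

**Lemma 4.1** *A candidate has at most $\binom{\alpha}{\beta+1}$ neighbors in any selection. If $\beta\ge\lfloor(\alpha+\gamma)/2\rfloor$, every $(\alpha,\gamma)$-description is a separated selection.*

**Proof:** Each neighbor of $(j,D)$ contains a $(\beta+1)$-subset of $D$, and two members of a selection cannot contain the same one. This proves the first statement.

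An $(\alpha,\gamma)$-description is a selection because $\gamma\le\beta$. If a candidate $(j,D)$ were adjacent to two of its members, then $\alpha\ge|D|\ge2(\beta+1)-\gamma$. This would give $\beta\le(\alpha+\gamma)/2-1$, a contradiction. ∎

**Swaps.** Let $M$ be the current selection, and let $B(v)$ be the set of neighbors of $v$ in $M$. A **swap** is a selection $Q$ arranged as a rooted tree with the following property. If $u$ is a child of $v$, then $M$ has a member in the class of $u$, and that member lies in $B(v)$. Thus a child replaces a vertex that its parent displaces.

Let $y_0$ be the member of $M$ in the class of the root. Terms involving $y_0$ are omitted if there is none. Define
$$\mathrm{score}(Q)=w(Q)-w(y_0)-\sum_{v\in Q}w\big(B(v)\setminus\{y_0\}\big). \tag{2}$$

To **apply** $Q$, remove $y_0$ and all the sets $B(v)$, $v\in Q$, from $M$, and then add $Q$. Every member of $M$ that is adjacent to a member of $Q$, or shares a class with one, is removed. The result is therefore a selection. Its weight is at least $w(M)+\mathrm{score}(Q)$, since (2) charges every removed vertex at least once.

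---

**Algorithm 1:** Local search with swaps

---

**Input:** A nonempty weighted graph with $k$ classes, and integers $h\ge2$ and $\Delta\ge1$.
**Output:** A selection $M$.

1. Set $L=h(\Delta+1)^h$ and $\tau=w_{\max}/(hk)$, where $w_{\max}$ is the largest weight.
2. Let $M$ consist of one vertex of weight $w_{\max}$.
3. Search for a swap with score at least $\tau$. The search must succeed whenever such a swap with at most $L$ vertices exists.
4. If a swap was found, apply it and return to Step 3. Otherwise output $M$.

---

**Theorem 4.2** *Algorithm 1 applies at most $hk^2$ swaps. Let $M$ be its output, let $P$ be any separated selection, and let $P'$ consist of the members of $P$ having at most $\Delta$ neighbors in $M$. Then*
$$w(P')\le(1+3/h)\,w(M).$$

**Proof:** Each swap gains at least $\tau$, and a selection weighs at most $kw_{\max}$. This bounds the number of swaps. To prove the inequality, we split $P'$ into small swaps and add their scores.

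For $u,v\in P'$, draw an arc $u\to v$ if $M$ has a member $y$ in the class of $u$ and $y\in B(v)$. Give the arc weight $w(y)$. Since $P$ is separated, every out-degree is at most one. Every in-degree is at most $\Delta$, and the total arc weight is at most $w(M)$. Each component is either a tree directed toward a sink, or a directed cycle with trees directed into it. We delete arcs in two stages.

(a) From each cycle with more than $h$ arcs, delete a lightest arc. This removes weight at most $w(M)/h$. Each component now has a *center*, which is a sink or a cycle with at most $h$ vertices. The depth of a vertex is its distance to the center.

(b) Group the arcs outside the centers by the depth of their tails modulo $h$, and delete a lightest of these $h$ groups. This also removes weight at most $w(M)/h$.

Call the remaining components *pieces*. A piece spans at most $h$ consecutive depths and has at most $h$ vertices at its smallest depth. Hence it has at most $L$ vertices. Root the piece at its sink, or at any vertex of its cycle. Let the parent of every other vertex be its out-neighbor. This makes each piece a swap.

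**Claim 2:** The scores of the pieces sum to at least $w(P')-(1+2/h)w(M)$.

**Proof of Claim 2:** Consider $y\in M$. It is charged as $y_0$ by at most one piece. Since $P$ is separated, it belongs to $B(v)$ for at most one $v\in P'$. So it is charged at most twice in total. By (2), two charges occur only if the member $u$ of $P'$ in the class of $y$ is a root and $v$ lies in a different piece. In that case the arc $u\to v$, of weight $w(y)$, was deleted. The deleted arcs weigh at most $2w(M)/h$, and the claim follows.

There are at most $k$ pieces, and each has score below $\tau$ because the algorithm stopped. Their total score is therefore at most $k\tau=w_{\max}/h\le w(M)/h$. Together with Claim 2, this proves the theorem. ∎

## 5 A Polynomial Time Algorithm at the Threshold

**A Note on Running Times.** We write $f(\alpha,\epsilon)$ for a computable function of $\alpha$ and $\epsilon$ alone, and poly for a polynomial in the input length whose degree is an absolute constant. Throughout, $0<\epsilon<1$.

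### 5.1 Results for Total Coverage

**Lemma 5.1** *Let $\beta\ge\lfloor(\alpha+\gamma)/2\rfloor$, and let candidates have nonnegative rational weights computable in polynomial time. In time $f(\alpha,\epsilon)N^\alpha\,\mathrm{poly}$, one can deterministically find a selection whose weight is at least $1-\epsilon$ times that of every $(\alpha,\gamma)$-description.*

**Proof:** Run Algorithm 1 with $h=\lceil3/\epsilon\rceil$ and $\Delta=\binom{\alpha}{\beta+1}$. By Lemma 4.1, Theorem 4.2 applies with $P'=P$ and gives the guarantee. It remains to implement Step 3 over the at most $k(N+1)^\alpha$ candidates.

The **resources** of $(j,D)$ are the index $j$ and the $(\beta+1)$-subsets of $D$. Candidates form a selection exactly when their resource sets are pairwise disjoint. A swap with at most $L$ members uses at most $q=L(\Delta+1)$ resources.

For a universe of $U$ resources, Naor, Schulman and Srinivasan [15] construct $2^{O(q)}\log U$ colorings with $q$ colors, in time $2^{O(q)}U\log U$, such that every set of at most $q$ resources is colored injectively by one of them. We try each coloring and each class for the root. This fixes $y_0$. Put
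$$w'(v)=w(v)-w(B(v)\setminus\{y_0\}).$$

For a class $j$ and a color set $\Gamma$, consider the swaps rooted in class $j$ whose resources receive distinct colors from $\Gamma$. Let $F(j,\Gamma)$ be the largest $w'$-weight of such a swap, or $-\infty$ if there is none. Writing $c(y)$ for the class of $y$, we have
$$F(j,\Gamma)=\max\Big\{w'(v)+\sum_{y\in B(v)}\max\big(0,F(c(y),\Gamma_y)\big)\Big\}.$$
Here $v$ ranges over the candidates of class $j$ whose resources have distinct colors in $\Gamma$. The sets $\Gamma_y$ range over pairwise disjoint subsets of the remaining colors of $\Gamma$.

To verify the recurrence, note that the children of $v$ lie in distinct classes $c(y)$ with $y\in B(v)$. Conversely, subtrees using disjoint color sets have disjoint resources, so they combine with $v$ into a swap.

We evaluate $F$ in increasing order of $|\Gamma|$. For each candidate there are at most $(\Delta+2)^q$ choices of $\Gamma$ and the sets $\Gamma_y$. Subtracting $w(y_0)$ from the entry for the root class and the full color set gives the best score under this coloring. Every swap with at most $L$ members is considered under some coloring, as Step 3 requires. ∎

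**Theorem 5.2** *If $\beta\ge\lfloor(\alpha+\gamma)/2\rfloor$, an $(\alpha,\beta)$-description covering at least $(1-\epsilon)\mathrm{OPT}(\alpha,\gamma)$ instances can be found deterministically in time $f(\alpha,\epsilon)N^\alpha\,\mathrm{poly}$. This holds for any number of clusters and any composition constraints.*

**Proof:** Apply Lemma 5.1, taking the weight of $(j,D)$ to be the number of instances of $C_j$ covered by $D$. ∎

For fixed $\alpha$ we have $q=2^{O(1/\epsilon)}$ and $f=2^{O(q)}$. A loss of $O(1/\log\log k)$ is therefore achievable in polynomial time. By Theorem 3.1, the loss below the threshold stays bounded away from zero unless **P = NP**. For $\gamma=0$, the next result matches that lower bound up to an absolute constant.

**Corollary 5.3** *Fix $\alpha$ and $\beta<\lfloor\alpha/2\rfloor$, and put $\lambda=(\alpha-2\beta-1)/\alpha$. Suppose there are no* `Together` *constraints. For fixed $\epsilon$, an $(\alpha,\beta)$-description covering at least $(1-\lambda-\epsilon)\mathrm{OPT}(\alpha,0)$ instances can be found in polynomial time. Achieving any ratio larger than $1-\delta\lambda/144$ is **NP**-hard.*

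**Proof:** In an optimal disjoint description, assign each covered instance to one tag that covers it. In each descriptor, keep the at most $2\beta+1$ tags with the most assigned instances. The descriptors remain valid, so
$$\mathrm{OPT}(2\beta+1,0)\ge(1-\lambda)\mathrm{OPT}(\alpha,0).$$
Now apply Theorem 5.2 with length $2\beta+1$ and $\gamma=0$. The lower bound is Theorem 3.1. ∎

### 5.2 Results for Per-Cluster Budgets

The cover-or-forget formulation of [8] allows cluster $C_j$ to forget $I_j$ instances. We assume $I_j<|C_j|$ and $k\ge2$. A valid descriptor that meets this budget is **adequate**. The **length** of a description is $\sum_j|D_j|$.

**Theorem 5.4** *Fix $\alpha,\beta,\gamma$ and $\epsilon$. Suppose some $(\alpha,\gamma)$-description is adequate for every cluster, and let $\Lambda^*$ be the minimum length of such a description. If $\beta\ge\lfloor(\alpha+\gamma)/2\rfloor$, each of the following can be found in polynomial time.*

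*(a) An $(\alpha,\beta)$-description of length at most $\Lambda^*$ that is adequate for all but at most $\epsilon k$ clusters.*

*(b) A list of $O(\epsilon^{-1}\log k)$ $(\alpha,\beta)$-descriptions such that every cluster has an adequate descriptor in at least a $1-\epsilon$ fraction of them.*

*(c) Adequate descriptors for all clusters such that at most $\epsilon k$ pairs share more than $\beta$ tags.*

*If $\gamma\le\beta<\lfloor(\alpha+\gamma)/2\rfloor$ and $\epsilon<\delta$, each of these tasks is **NP**-hard.*

**Proof:** We give inadequate candidates weight zero, so they are discarded.

(a) Let $K=\lceil3\alpha/\epsilon\rceil$. Give an adequate candidate $(j,D)$ weight $K-|D|$, and apply Lemma 5.1 with error $\epsilon/(3K)$. If the result has $k'$ members and length $\Lambda$, then
$$K(k-k')+\Lambda\le\Lambda^*+\epsilon k/3.$$
Since $\Lambda^*\le\alpha k$, we get $k-k'\le2\epsilon k/3$. We also get $\Lambda\le\Lambda^*+\lfloor\epsilon k/3\rfloor$. Adequate descriptors are nonempty, so discarding $\lfloor\epsilon k/3\rfloor$ of them, or all if there are fewer, gives (a).

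(b) Start with weight one on every cluster, and let each adequate candidate have the weight of its cluster. Perform $R=\lceil(2/\epsilon)\log_2k\rceil$ rounds. In each round, apply Lemma 5.1 with error $\epsilon/4$, record the result, and double the weight of every missed cluster. The final total weight is at most
$$k(1+\epsilon/4)^R\le k\,2^{\epsilon R/2}\le2^{\epsilon R}.$$
Hence no cluster is missed more than $\epsilon R$ times.

(c) Let $\Delta=\binom{\alpha}{\beta+1}$ and $\eta=\epsilon/(4\Delta)$. Apply Lemma 5.1 with unit weights and error $\eta$, and repeat on the missed clusters until none remain. Round $i$ selects at most $\eta^{i-1}k$ descriptors. By Lemma 4.1, each clashes with at most $\Delta$ descriptors of each earlier round. The number of clashing pairs is thus at most
$$\Delta k\sum_{i\ge2}(i-1)\eta^{i-1}=\frac{\Delta k\eta}{(1-\eta)^2}\le\epsilon k.$$

For hardness, take all $I_j=0$. Each output yields an $(\alpha,\beta)$-description with at most $\epsilon k$ incompletely covered clusters. In (b), take the best member of the list. In (c), empty one descriptor of each clashing pair. When $\epsilon<\delta$, this distinguishes the two cases of Theorem 3.1. ∎

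## 6 Additional Results and Conclusion

Section 5 used the fact that a descriptor has boundedly many neighbors in a selection. This assumption can be removed at the cost of a larger running time.

**Theorem 6.1** *For every fixed $\epsilon>0$ there is a polynomial time algorithm that, given any weighted graph with classes, finds a selection whose weight is at least $1-\epsilon$ times that of every separated selection.*

**Proof:** Let $h=\lceil7/\epsilon\rceil$ and $\Delta=h^{h+1}$. Define the level of $v$ as $\lfloor\log_h w(v)\rfloor$. We run the following procedure for each residue $s$ modulo $h$ and return the best result.

Discard the vertices whose level is congruent to $s$. The remaining levels form bands of $h-1$ consecutive levels. Weights within a band differ by a factor less than $h^h$, and weights in different bands differ by a factor more than $h$. Process the bands from heaviest to lightest. In band $i$, remove every vertex that is adjacent to an earlier choice or shares a class with one. If any vertices remain, run Algorithm 1 on them, using exhaustive search in Step 3. Call the result $M_i$. The union $M$ of the sets $M_i$ is a selection.

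Let $P$ be separated. For some $s$, the initially discarded members of $P$ weigh at most $w(P)/h$. Consider this $s$, and let $P_i$ be the part of $P$ available in band $i$.

A member $v$ of $P_i$ with more than $\Delta$ neighbors in $M_i$ weighs at most $1/h$ times the total weight of those neighbors. These neighbor sets are disjoint, so all such members together weigh at most $w(M_i)/h$. Theorem 4.2 then gives $w(P_i)\le(1+4/h)w(M_i)$.

Each $y\in M$ removes at most two members of $P$ from later bands, one in its class and one adjacent to it. Each of them weighs less than $w(y)/h$. Therefore
$$(1-1/h)\,w(P)\le(1+6/h)\,w(M),$$
which gives $w(M)\ge(1-\epsilon)w(P)$. ∎

In fair max-min diversification [1], a finite metric space is partitioned into groups with quotas $k_i$ summing to $k\ge2$. Let $\ell^*$ be the largest minimum pairwise distance of a set that meets every quota exactly.

**Corollary 6.2** *For fixed $\epsilon>0$, one can find in polynomial time at least $(1-\epsilon)k$ points, at most $k_i$ of them from group $i$, whose pairwise distances are at least $\ell^*/2$.*

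**Proof:** Create $k_i$ classes for group $i$, each holding a copy of that group. For a positive pairwise distance $\ell$, join vertices of different classes when their distance is less than $\ell/2$. In particular, copies of the same point are adjacent. For $\ell=\ell^*$, the triangle inequality shows that an optimal solution gives a separated selection of size $k$. Apply Theorem 6.1 with unit weights for every $\ell$, and use the largest $\ell$ that yields at least $(1-\epsilon)k$ points. ∎

The factor 2 is optimal unless **P = NP**, by the argument of [1]. With one group and distances in $\{1,2\}$, a smaller factor would approximate maximum independent set within a constant.

For descriptors of fixed length $\alpha$, and assuming **P** $\ne$ **NP**, an overlap of $\lfloor\alpha/2\rfloor$ tags is thus necessary and sufficient to approach the best disjoint coverage in polynomial time. Below this value the loss grows linearly with the shortfall. The constants in our running times are large, and we report no experiments. All our approximation schemes allow a positive error. Given that a complete disjoint description exists, we have not determined whether a complete description with overlap $\lfloor\alpha/2\rfloor$ can always be found in polynomial time.
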